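# Enumerating Heavy Hitters from Lossy or Noisy Data: Tight Bounds on the Time Exponent and on the Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batman, Impagliazzo, Murray and Paturi studied how to list all strings of probability at least $\epsilon$ under an arbitrary distribution on $\{0,1\}^n$ when the bits of each sample are erased with probability $\mu$ or flipped with probability $\nu$. They obtained polynomial time for erasures and quasi-polynomial time for flips. Let $\rho=1-\mu$ or $\rho=1-2\nu$. For independent errors of known rate, we solve both problems in time $\mathrm{poly}(n)(1/\epsilon)^{O(\log(2/\rho))}$, and we prove that this exponent is optimal up to a constant factor as $\rho\to0$. For erasures, the best earlier exponent was of order $1/\rho$, which is unavoidable if the probabilities must also be estimated. For each fixed $0<\nu<1/2$, a second polynomial time algorithm uses only $O(\epsilon^{-2}\log(n/\epsilon))$ noisy samples. For large $n\ge1/\epsilon$, this is optimal up to a constant factor among algorithms with lists of polynomial size. We also treat arbitrarily dependent erasures, provided each bit is revealed with at least constant probability.

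**Keywords:** Population Recovery, Enumeration of Heavy Hitters, Sample Complexity.

## 1 Introduction

Suppose that a software vendor wants to know which configurations of its product are popular, so that it can test them before a release. A configuration is a long string of switches, and users protect their privacy by randomizing most switches before reporting them. Many users have configurations that nobody else shares, so the population has no short description. Fortunately, the vendor does not need frequencies. It can afford to test some unpopular configurations, as long as it misses no popular one.

This is the *enumeration* problem of Batman et al. [1], a relaxation of the population recovery problem of Dvir et al. [5] and Wigderson and Yehudayoff [11]. For bit flips, [1] solves it in time $\mathrm{poly}(n)(1/\epsilon)^{O(\log\log(1/\epsilon))}$. For erasures the time is polynomial, but the known upper and lower bounds on the exponent are exponentially far apart when few bits survive.

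We determine the exponent up to a constant factor in both models. It is logarithmic in the inverse of the signal strength, and it has the same order for flips as for erasures. We also determine how many noisy samples a polynomial time algorithm needs.

Our algorithms do not estimate the probability of a candidate. They estimate an upper bound on it, designed from the prefix tree of all the candidates. The bound may be poor for a particular candidate, but its average over the candidates is small for every distribution.

### 1.1 Problem Definitions and Formal Statements of Results

**Underlying distribution.** $D$ is an unknown, arbitrary distribution on $\{0,1\}^n$. For $0<\epsilon\le1/2$, a *heavy hitter* is a string $x$ with $D(x)\ge\epsilon$.

**Error models.** Each sample starts from an independent draw $z\sim D$. In the *lossy* model, each bit is independently erased with probability $\mu<1$, and we put $\rho=1-\mu$. In the *noisy* model, each bit is independently flipped with probability $\nu<1/2$, and we put $\rho=1-2\nu$. The algorithm knows $\rho$. Filling erasures with random bits turns a lossy sample into a noisy one with the same $\rho$. Hence noisy upper bounds and lossy lower bounds apply to both models.

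**Goal.** An *enumeration algorithm* outputs a list that, for every $D$, contains all heavy hitters with probability at least $2/3$. Time counts operations on real numbers. Implied constants are absolute unless indicated, and $\log$ is to base 2.

Our main result is the following.

**Theorem 1.** *For every $K\ge4$, in both models, there is an enumeration algorithm with list size at most $\lceil(16/\epsilon)^K\rceil$ whose time and number of samples are*
$$\mathrm{poly}(n)\,(1/\epsilon)^{O(K+\rho^{-4/K}\log(2/\rho))}.$$
*For $K=\max\{4,\log(1/\rho)\}$, this is $\mathrm{poly}(n)(1/\epsilon)^{O(\log(2/\rho))}$.*

With more time, the exponent in the number of samples can be made independent of the noise.

**Theorem 2.** *In both models, there is an enumeration algorithm that uses $(2/\rho)^{O(1)}\epsilon^{-2}\log(n/\epsilon)$ samples. Its list size is $(\rho\epsilon)^{-O(1/\rho^2)}$, and its time is $n\log(2n)\,(\rho\epsilon)^{-O(1/\rho^2)}$.*

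The lossy algorithm of [1] tolerates dependent erasures, under two conditions on sets of positions. A condition on single positions turns out to suffice.

**Theorem 3.** *Suppose that the samples are independent and identically distributed, and that, given $z$, each bit is revealed with probability at least a known $p>0$. The erasures within a sample may otherwise depend arbitrarily on $z$ and on each other. Then $O(\log(n/\epsilon)/(p\epsilon))$ samples suffice for enumeration, with list size at most $(2/\epsilon)^{2/p}$ and time $\mathrm{poly}(n)(1/\epsilon)^{O(1/p)}$.*

Two lower bounds complement Theorems 1 and 2.

**Theorem 4.** *Let $\rho\le e^{-4}$ and let $r\ge2$ be an integer. Suppose that $d=\lfloor\ln(1/\epsilon)/(2\ln(3r))\rfloor\ge1$ and $n\ge rd/\sqrt\rho$. In either model, an enumeration algorithm with $m$ samples and list size $s$ satisfies*
$$s\ge\rho^{-d/4}/3\qquad\text{or}\qquad m\ge\rho^{-rd/2}/3 .$$

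With $r=2$ and $\epsilon\le1/36$, the time is at least $(1/\epsilon)^{\Omega(\log(1/\rho))}$, already for $n=O(\rho^{-1/2}\log(1/\epsilon))$. Section 4.1 uses larger $r$ to show that the factor $\rho^{-\Theta(1/K)}$ in Theorem 1 is also necessary for $4\le K\le\ln(1/\rho)/18$.

**Theorem 5.** *Fix $0<\nu<1/2$ and $C\ge1$. For sufficiently large $n\ge1/\epsilon$, enumeration from noisy samples with list size at most $(n/\epsilon)^C$ requires $\Omega_{\nu,C}(\epsilon^{-2}\log(n/\epsilon))$ samples.*

### 1.2 State-of-the-Art

Most work after [1] concerns *estimation*, the task of approximating $D(x)$ within $\epsilon$ for a given $x$. An estimation algorithm yields an enumeration algorithm [5].

For lossy samples, Moitra and Saks [9] gave a polynomial time estimator with exponent $O(\rho^{-1}\log(2/\rho))$. De, O'Donnell and Servedio [3] and Polyanskiy, Suresh and Wu [10] showed that the right exponent for estimation is $\Theta(1/\rho)$. To our knowledge, this was also the best published exponent for enumeration, while the lower bound of [1] is $\Omega(\log(1/\rho)/\log\log(1/\rho))$. Theorems 1 and 4 improve both bounds until they meet. In particular, enumeration has an exponentially smaller exponent than estimation.

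For noisy samples and support size $k$, the results of [11] and of Lovett and Zhang [8] led to the $\mathrm{poly}(n,k,1/\epsilon)$ algorithm of De, Saks and Tang [4] for fixed $\nu$. Without a bound on the support, estimation needs $\exp(\Theta_\nu(n^{1/3}\log^{2/3}(1/\epsilon)))$ samples for large $n$ [3,10]. It therefore cannot give polynomial time enumeration. We know of no published improvement on the quasi-polynomial enumeration algorithm of [1].

Theorems 1 and 2 need independent errors of known rate. For dependent erasures, the closest result is the lossy algorithm of [1]. For small $p$, its list size has exponent $\Theta(p^{-1}\log(1/p))$ even when erasures are independent, compared with $2/p$ in Theorem 3.

## 2 Branch-and-Prune Algorithms

Call a string *live* if it is a prefix of a heavy hitter. Following [1,5,11], we keep a set of at most $s$ candidates that contains all live strings of the current length. We extend each candidate by both bits, and then prune back to size $s$ without losing a live string. For Theorems 1 and 3 it suffices to describe this pruning step. Theorem 2 also needs a different way of branching. If a size bound ever fails because of sampling error, the algorithm aborts.

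**Product tests.** We use the unbiased bit estimator of [1,5]. Fix a candidate $x$, and let $y$ be the noisy version of $z$. For $i\le|x|$, put
$$\delta_i=\mathbf 1[z_i\ne x_i],\qquad u_i=(\mathbf 1[y_i\ne x_i]-\nu)/\rho .$$
Given $z$, the $u_i$ are independent, with mean $\delta_i$ and variance $\sigma^2=\nu(1-\nu)/\rho^2\le1/(4\rho^2)$. Also $|u_i|\le1/\rho$. For $c\in[0,1]^{|x|}$, define
$$P_c=\prod_i(1-c_i\delta_i),\qquad G_c=\prod_i(1-c_iu_i).$$
Then $0\le P_c\le1$, and $\mathbf E P_c\ge\epsilon$ if $x$ is live. Related ways of attenuating distant strings appear in [1,4,8]. By independence, $\mathbf E[G_c\mid z]=P_c$ and
$$\mathbf E[G_cG_{c'}\mid z]=\prod_i\big((1-c_i\delta_i)(1-c_i'\delta_i)+\sigma^2c_ic_i'\big)\ge0. \tag{1}$$
In particular,
$$\mathbf E[G_c^2\mid z]\le e^{\sigma^2\|c\|_2^2},\qquad\text{and}\qquad \mathbf E[G_c^2\mid z]\le P_c^2\,e^{2\sigma^2\|c\|_2^2}\ \text{ if all }c_i\le\tfrac14. \tag{2}$$

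We estimate means by the median-of-means method. For a statistic with second moment at most $V$, it achieves error $\eta$ with failure probability $\gamma\le1/2$ from $O((1+V/\eta^2)\log(1/\gamma))$ samples. One batch of samples serves all statistics that were fixed before it was drawn.

**The prefix tree.** Let $F$ be a set of $M$ strings, none a prefix of another. A uniform $x\in F$ defines a random path in the prefix tree of $F$. Each edge has a conditional probability $\pi$, and we write $\pi_i(x)$ for that of the $i$th edge of $x$. Thus $\prod_i\pi_i(x)=1/M$.

A *fork* is a node with two children. It has a *minor* edge of probability $q\le1/2$ and a *major* edge of probability $1-q$, with ties broken arbitrarily. Given $z$, exactly one edge of each fork has $\delta=1$. The following form of Kraft's inequality follows by induction on the depth.

**Lemma 1.** *Give the edges nonnegative weights such that the weights leaving each node sum to at most 1. Then the products of the weights along the paths $x\in F$ sum to at most 1.*

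## 3 Enumeration Algorithms

### 3.1 Lossy or Noisy Samples: The Time Exponent

We prove Theorem 1. Put $\theta=1/K$, $\beta=1-\theta$ and $s=\lceil(16/\epsilon)^K\rceil$. We are given a set $F$ of $M$ candidates of equal length, where $s<M\le2s$.

**The coefficients.** At a fork, let $\Delta=q^\beta+(1-q)^\beta-1$. Give its edge of probability $\pi$ the coefficient
$$a=\Delta/\pi^\beta\in[0,1].$$
All other edges get coefficient 0. Let $a(x)$ be the vector of coefficients along $x$.

For every $z$, the weights $\pi^\beta(1-a\delta)$ leaving a fork sum to $q^\beta+(1-q)^\beta-\Delta=1$. Lemma 1 gives $\sum_xM^{-\beta}P_{a(x)}\le1$, and hence
$$\frac1M\sum_{x\in F}\mathbf E P_{a(x)}\le M^{-\theta}\le\epsilon/16. \tag{3}$$
So $\mathbf EP_{a(x)}$ separates the live candidates from most of $F$. The estimator $G_{a(x)}$ is too expensive, and we replace most of it by a polynomial of low degree.

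Call an edge *tiny* if it is the major edge of a fork with $q<\rho^4$. Write $a(x)=a'(x)+a''(x)$, where $a''$ holds the coefficients of the tiny edges and $a'$ holds the rest.

**Lemma 2.** *Every $x\in F$ has $\sigma^2\|a''(x)\|_2^2\le\ln M$. At least half of them have $\|a'(x)\|_1\le A$, where $A=6\theta\rho^{-4\theta}\ln M$.*

*Proof.* A tiny edge has $a\le2\Delta\le2q^{3/4}$, so $a^2\le4\rho^2q$. Therefore $\sigma^2a^2\le q\le\ln(1/\pi)$. Summing along $x$ proves the first claim.

Let $h(q)=\sum\pi\ln(1/\pi)$ be the entropy of a fork. We claim that the sum of $\pi a$ over its edges that are not tiny is at most $3\theta\rho^{-4\theta}h(q)$.

If $q\ge\rho^4$, the inequality $e^v-1\le ve^v$ gives
$$\Delta=\sum\pi(\pi^{-\theta}-1)\le\theta\rho^{-4\theta}h(q),$$
and $\sum\pi a=\Delta\sum\pi^\theta\le2\Delta$.

If $q<\rho^4$, only the minor edge counts. Since $(1-q)^\beta\le1-\beta q$, it contributes
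$$q^\theta\Delta\le q(1-\beta q^\theta)\le\theta q\,(1+\ln(1/q))\le3\theta h(q).$$

By the chain rule for entropy, the expected sum of $h(q)$ along a uniform $x\in F$ is $\ln M$. So the average of $\|a'(x)\|_1$ is at most $A/2$, and Markov's inequality finishes the proof. ∎

**The test.** We have $\theta\ln M\le\ln(32/\epsilon)$, so $A=O(\rho^{-4/K}\log(1/\epsilon))$. Let $k=\lceil3A+\log(8/\epsilon)\rceil$. For each $x$ with $\|a'(x)\|_1\le A$, define
$$Z_x=G_{a''}\cdot\sum_{|S|\le k}\ \prod_{i\in S}(-a_i'u_i).$$
The sum is the expansion of $G_{a'}$ truncated at degree $k$. The recurrence for elementary symmetric polynomials evaluates it in time $O(nk)$.

The two factors involve disjoint positions, so they are independent given $z$. Moreover, $\sum_{|S|=j}\prod_{i\in S}a'_i\le A^j/j!$. Therefore
$$\big|\mathbf EZ_x-\mathbf EP_{a(x)}\big|\le\sum_{j>k}\frac{A^j}{j!}\le2^{-k}e^{2A}\le\epsilon/8 .$$
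The second factor has absolute value at most $\rho^{-k}e^A$. By (2) and Lemma 2,
$$\mathbf EZ_x^2\le M\rho^{-2k}e^{2A}=(1/\epsilon)^{O(K+\rho^{-4/K}\log(2/\rho))}. \tag{4}$$

**Pruning.** From fresh samples, estimate each such $\mathbf EZ_x$ within $\epsilon/8$. Delete $x$ if its estimate is at most $\epsilon/2$.

A live candidate is either untested or has estimate at least $3\epsilon/4$, so it survives. By (3), at least three quarters of $F$ have $\mathbf EP_{a(x)}\le\epsilon/4$. At least half of $F$ is tested, so at least a quarter is deleted. We rebuild the tree and repeat while more than $s$ candidates remain. Three passes suffice.

The whole algorithm makes at most $6ns$ estimates, and we allow each a failure probability of $1/(18ns)$. Together with (4), this proves Theorem 1. ∎

### 3.2 Noisy Samples: The Number of Samples

We now prove Theorem 2. With only about $\epsilon^{-2}$ samples, the tests must have bounded variance, and we cannot draw a new batch at every position. We therefore branch only where a heavy hitter departs from a prediction. The predictions follow the weighted majority rule of Littlestone and Warmuth [7], with the strings $z\sim D$ as experts. The total weight decays geometrically with the number of departures, and so will the variance of our tests.

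In this subsection, put
$$\theta=\rho^2/200,\qquad\Lambda=64/(\theta\epsilon),\qquad s=\Lambda^{20/\theta},\qquad\psi_t=(1-\theta/3)^t .$$
Note that $\sigma^2\theta\le1/800$. Let $T\le(3/\theta)\ln(1/\epsilon)$ be the largest integer $t$ with $\psi_t\ge\epsilon$.

Each candidate $x$ now has some *marked* positions. Let $b=b(x)$ equal $\theta$ at these positions and 0 elsewhere, and let $\Psi(x)=\mathbf EP_b$. A *level-$t$ family* is a prefix-free set of candidates, each with $t$ marks and $\Psi(x)\le\psi_t$. A live candidate has $\Psi(x)\ge\epsilon$, so a level-$(T+1)$ family has no live member. By (2), a member of a level-$t$ family satisfies
$$\mathbf EG_b^2\le e^{\theta t/400}\psi_t\le e^{-\theta t/8}. \tag{5}$$

**Lemma 3.** *Let $F$ be a level-$t$ family of size $M$, where $s<M\le2s\Lambda^4$. For each $x\in F$ we can construct statistics $Z_x(y)$ and $H_x(y)$, computable in time $n\,\mathrm{poly}(M)$ and with nonnegative means, such that:*

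1. *$\mathbf EZ_x\ge\epsilon\theta/2$ if $x$ is live.*
2. *$\sum_x\mathbf EZ_x\le2M\Lambda^{-5}$.*
3. *$\mathbf EZ_x^2\le e^{-\theta t/8}\sqrt{\mathbf EH_x}$.*
4. *$\sum_x\mathbf EH_x\le M$, and $\mathbf EH_x^2\le\Lambda$.*

*Proof.* Let $W=\log M$. Give minor edges the coefficient $a=1$, major edges $a=\sqrt q$, and all other edges $a=0$. Then $a^2\le\log(1/\pi)$ on every edge, so $\|a(x)\|_2^2\le W$.

Let $w_i$ be $\log(1/\pi_i(x))$ rounded down to a multiple of $1/M$. A path has fewer than $M$ forks, so $w=\sum_iw_i$ lies in $[W-1,W]$. Let $S$ contain each position independently with probability $\theta$. Call $S$ *good for $x$* if $\sum_{i\in S}w_i\ge\theta(W-1)/2$. This sum has mean $\theta w$ and is at most $w$, so $S$ is good with probability at least $\theta/2$.

Define $c(S)$ by $1-c_i(S)=(1-b_i)(1-a_i\mathbf 1[i\in S])$. Let $\kappa=8\sigma^2\theta^2\le\theta/100$, and set
$$Z_x=\mathbf E_S\big[\mathbf 1[S\text{ is good for }x]\,G_{c(S)}\big],\qquad H_x=e^{\kappa\|a\|_2^2}G_{\theta a}.$$
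We compute $Z_x$ exactly by dynamic programming over the positions, keeping track of the partial sum of the $w_i$. Both statistics have nonnegative means given $z$.

*Property 1.* If $z$ extends $x$, then $\mathbf E[Z_x\mid z]$ is the probability that $S$ is good, which is at least $\theta/2$.

*Property 2.* Fix $S$ and $z$. Use the edge weight $\sqrt\pi(1-a\delta)$ at positions in $S$, and $\pi$ elsewhere. At a fork with position in $S$, the weights sum to either $\sqrt{1-q}$ or $\sqrt q+\sqrt{1-q}\,(1-\sqrt q)$. Both are at most 1. By Lemma 1,
$$\sum_{x\in F}\ \prod_{i\in S,\ i\le|x|}\pi_i(x)^{-1/2}(1-a_i\delta_i)\le M .$$
If $S$ is good for $x$, the product of the factors $\pi_i^{-1/2}$ is at least $2^{\theta(W-1)/4}\ge\Lambda^5/2$. The product of the other factors is at least $P_{c(S)}$. Now average over $S$ and $z$.

*Property 3.* Expand $Z_x^2$ using two independent sets $S,S'$. By (1), dropping the indicators can only increase $\mathbf E[Z_x^2\mid z]$. We have $\mathbf E_SG_{c(S)}=G_{\bar c}$, where $1-\bar c_i=(1-b_i)(1-\theta a_i)$. Here $\bar c_i\le b_i+\theta a_i\le1/4$ and $P_{\bar c}=P_bP_{\theta a}$. So (2) gives
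$$\mathbf E[Z_x^2\mid z]\le P_b^2P_{\theta a}^2\,e^{\kappa(t+\|a\|_2^2)/2}\le e^{\kappa t/2}\sqrt{P_b\,\mathbf E[H_x\mid z]}.$$
Apply the Cauchy–Schwarz inequality and $e^{\kappa t/2}\sqrt{\psi_t}\le e^{-\theta t/8}$.

*Property 4.* Use the edge weights $\pi e^{\kappa a^2}(1-\theta a\delta)\le\pi(1+2\kappa a^2-\theta a\delta)$. At a fork, $\sum\pi a^2\le2q$, and
$$\sum\pi a\delta\ge\min\{q,(1-q)\sqrt q\}\ge q/2.$$
So the weights sum to at most $1+4\kappa q-\theta q/2\le1$. Lemma 1 gives $\sum_x\mathbf E[H_x\mid z]\le M$. Finally, $\theta W\le31\ln\Lambda$, so (2) gives $\mathbf EH_x^2\le e^{17\sigma^2\theta^2W}\le\Lambda$. ∎

The algorithm has stages $t=0,\dots,T$. Stage $t$ starts with a level-$t$ family $F_t$ of size at most $2s$. The invariant is that every heavy hitter has already been output or extends a member of $F_t$. The family $F_0$ consists of the empty string. Every round of estimates uses a fresh batch.

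**Phase I: Predicting.** For $x\in F_t$, $i>|x|$ and $v\in\{0,1\}$, let
$$\Psi_{i,v}(x)=\mathbf E\big[P_b\,\mathbf 1[z_i=v]\big].$$
The statistic $G_b\cdot(\mathbf 1[y_i=v]-\nu)/\rho$ has this mean. By (5) and $t\le T$, its second moment is at most $\rho^{-2}\epsilon^{-1/2}\psi_t$. Estimate each $\Psi_{i,v}(x)$ within $\psi_t/12$, with failure probability $(ns)^{-4}$. Since $\psi_t\ge\epsilon$, this takes $O(\rho^{-2}\epsilon^{-3/2}\log(ns))$ samples.

Extend $x$ to $\hat x\in\{0,1\}^n$ by choosing at each position the value with the larger estimate, and output $\hat x$. For $i>|x|$, the *child* $x^{(i)}$ is $\hat x_1\cdots\hat x_{i-1}(1-\hat x_i)$, with the marks of $x$ and a new mark at $i$. Since $\Psi_{i,\hat x_i}(x)\ge\Psi(x)/2-\psi_t/12$,
$$\Psi(x^{(i)})=\Psi(x)-\theta\,\Psi_{i,\hat x_i}(x)\le(1-\theta/2)\psi_t+\theta\psi_t/12\le\psi_{t+1}.$$
So the children of all members of $F_t$ form a level-$(t+1)$ family. A heavy hitter that extends $x$ either equals $\hat x$ or extends a child. If $t=T$, no child is live, and we stop.

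**Phase II: Thinning.** We reduce the number of children of each $x$ to at most $\Lambda^4$. As in [1], we repeatedly shrink a set $R$ of relevant positions. Start with $R=\{|x|+1,\dots,n\}$ and the size bound $r=n$.

While $r>\Lambda^4$, put $\alpha=\rho/\sqrt r$. With $\delta_i,u_i$ taken relative to $\hat x$, define for $i\in R$
$$Y_i=G_b\,u_i\prod_{j\in R,\ j<i}(1-\alpha u_j).$$
Given $z$, its mean is $P_b\,\delta_i\prod_j(1-\alpha\delta_j)\ge0$, which equals 1 if $z$ extends $x^{(i)}$. These conditional means sum to at most $\sum_{\ell\ge0}(1-\alpha)^\ell=1/\alpha$. By (2) and (5), $\mathbf EY_i^2\le2\rho^{-2}e^{-\theta t/8}$.

Estimate each $\mathbf EY_i$ within $\epsilon/4$, with failure probability $(sr)^{-3}$. Keep $i$ in $R$ if its estimate is at least $\epsilon/2$. All live children remain, and the new $R$ has size at most $4/(\alpha\epsilon)\le\Lambda\sqrt r\le r^{3/4}$. Replace $r$ by $r^{3/4}$.

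All $x\in F_t$ share the batches. In each round $\log(sr)=O(\theta^{-1}\log r)$, and the values of $\log r$ sum to at most $4\log n$. So this phase uses $\theta^{-O(1)}(1+\epsilon^{-2}e^{-\theta t/8})\log n$ samples.

**Phase III: Pruning.** At most $2s\Lambda^4$ children remain. We first give all but $s$ of them a test of small variance.

While more than $s$ children have no test, apply Lemma 3 to the family of those children. Estimate each $\mathbf EH_x$ within 1. If the estimate is at most 3, assign $Z_x$ to $x$ permanently. By Property 3, an assigned test has second moment at most $2e^{-\theta t/8}$. By Property 4 and Markov's inequality, each round assigns tests to at least half of the family. So there are $O(\log s)$ rounds, and the sizes of the families sum to at most $4s\Lambda^4$. By Property 2, the means of all assigned tests sum to at most $8s/\Lambda$.

Now estimate all these means within $\epsilon\theta/8$ from a single batch. Let $F_{t+1}$ consist of the children without a test and those with estimate at least $\epsilon\theta/4$. By Property 1, it contains every live child. Each tested survivor has mean at least $\epsilon\theta/8$, so there are at most $64s/(\Lambda\epsilon\theta)=s$ of them. Hence $|F_{t+1}|\le2s$.

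With failure probability $s^{-4}$ per estimate, this phase uses
$$O\big(\Lambda\log^2s+(\epsilon\theta)^{-2}e^{-\theta t/8}\log s\big)$$
samples.

**Total cost.** Each phase fails with probability at most $s^{-2}$, and $3(T+1)s^{-2}<1/3$. We have $\sum_te^{-\theta t/8}=O(1/\theta)$ and $\log s=\theta^{-O(1)}\log(1/\epsilon)$. So the sample costs that carry the factor $e^{-\theta t/8}$ sum to $\theta^{-O(1)}\epsilon^{-2}\log(n/\epsilon)$. The other costs are at most $\theta^{-O(1)}\epsilon^{-3/2}\log(n/\epsilon)$ per stage, and their sum over the $T+1$ stages obeys the same bound.

The list has at most $2s(T+1)$ strings, and each sample is processed in time $ns^{O(1)}$. This proves Theorem 2. ∎

### 3.3 A General Lossy Model

The proof of Theorem 3 is a pointwise version of the chain rule proof of Shearer's lemma [2].

Draw $m=O(\log(n/\epsilon)/(p\epsilon))$ samples once. By Chernoff and union bounds, the following holds with probability at least $2/3$: every heavy hitter produces at least $\epsilon m/2$ samples, and every position is revealed in at least a $p/2$ fraction of those samples. The rest of the argument is deterministic, so the samples can be reused.

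Let $F$ consist of $M>(2/\epsilon)^{2/p}$ candidates of equal length. For a sample $y$, let $Z_x(y)=0$ if a revealed bit contradicts $x$. Otherwise let $Z_x(y)$ be the product of $1/\pi_i(x)$ over the revealed positions $i\le|x|$.

Apply Lemma 1 with weight $\pi$ at erased positions. At a revealed position, give weight 1 to edges that agree with $y$ and 0 to the others. This yields $\sum_xZ_x(y)\le M$. So some candidate has empirical mean at most 1.

Now let $x$ be live, and consider the samples produced by a heavy hitter that extends $x$. On these samples, the geometric mean of $Z_x$ is at least $\prod_i\pi_i(x)^{-p/2}=M^{p/2}$. Its mean over all samples is therefore at least $(\epsilon/2)M^{p/2}>1$. Thus we can safely delete a candidate of least empirical mean, and repeat until at most $(2/\epsilon)^{2/p}$ remain. ∎

## 4 Lower Bounds on Enumeration

### 4.1 List Size versus Samples

We start from the argument of [1, Section 4]. Suppose that, for each of $N$ strings $x\in\{0,1\}^n$, some distribution $D_x$ has $x$ as a heavy hitter and has the same marginals as a fixed $D_*$ on every set of at most $k$ positions.

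Lossy samples from $D_x$ and $D_*$ can be coupled to agree unless more than $k$ bits are revealed. This has probability at most $\binom nk\rho^k\le(e\rho n/k)^k$. Under $D_*$, one of the $N$ strings is listed with probability at most $s/N$. Hence any enumeration algorithm with $m$ samples and list size $s$ satisfies
$$\frac23\le\frac sN+m\Big(\frac{e\rho n}{k}\Big)^k. \tag{6}$$

In [1], $D_*$ is uniform. We instead hide sparse strings in a mixture of biased product distributions. Matching moments by Chebyshev polynomials is a standard technique; see Wu and Yang [12]. Kou, Wang and Meka [6] use Lagrange weights to hide an atom from erasures in a different learning problem.

**Lemma 4.** *Let $r\ge2$ and $1\le d\le n$ be integers, and let $k=rd$. There is a distribution $D_*$ on $\{0,1\}^n$ such that, for every $x$ of weight $d$, some distribution $D_x$ has $D_x(x)\ge(3r)^{-2d}$ and agrees with $D_*$ on every set of at most $k$ positions.*

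*Proof.* Let $\tau=r^{-2}$, and let $g(t)=T_k\big(\frac{1+\tau-2t}{1-\tau}\big)$, where $T_k$ is the Chebyshev polynomial of degree $k$. There are points $t_0<\dots<t_k$ in $[\tau,1]$ with $g(t_j)=(-1)^j$.

Let $\lambda_j=\prod_{i\ne j}t_i/(t_i-t_j)$. By Lagrange interpolation,
$$f(0)=\sum_j\lambda_jf(t_j)\quad\text{for every polynomial $f$ of degree at most }k. \tag{7}$$
The sign of $\lambda_j$ is $(-1)^j$. Since $T_k(v)\le(v+\sqrt{v^2-1})^k$ for $v\ge1$,
$$\Gamma:=\sum_j|\lambda_j|=g(0)\le\Big(\frac{r+1}{r-1}\Big)^{rd}\le9^d .$$

Let $Q_t$ make each bit 1 independently with probability $t$. Let $Q_{x,t}$ be the same, except that the $d$ positions where $x$ is 1 are fixed to 1. Then $Q_t\ge t^dQ_{x,t}$ pointwise, and $Q_{x,0}$ is the point mass at $x$. Define
$$D_*=\frac1\Gamma\sum_j|\lambda_j|Q_{t_j},\qquad D_x=D_*+\frac{\tau^d}{\Gamma}\Big(Q_{x,0}-\sum_j\lambda_jQ_{x,t_j}\Big).$$
Since every $t_j\ge\tau$, we have $D_x\ge(\tau^d/\Gamma)Q_{x,0}$. So $D_x$ is nonnegative and $D_x(x)\ge(3r)^{-2d}$.

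Under $Q_{x,t}$, an event that depends on at most $k$ positions has probability given by a polynomial in $t$ of degree at most $k$. By (7), $D_x$ and $D_*$ agree on every such event. In particular, $D_x$ has total mass 1. ∎

*Proof of Theorem 4.* Let $k=rd$ and $n_0=\lfloor k/(e\sqrt\rho)\rfloor\le n$. Padding with zero bits gives no information, so we may assume that $n=n_0$. The choice of $d$ gives $(3r)^{-2d}\ge\epsilon$. Thus Lemma 4 lets us apply (6) with $N=\binom{n_0}d$.

Since $\rho\le e^{-4}$, we have $n_0/d\ge r/(2e\sqrt\rho)\ge\rho^{-1/4}$, so $N\ge\rho^{-d/4}$. Also $e\rho n_0/k\le\sqrt\rho$. Hence $2/3\le s\rho^{d/4}+m\rho^{rd/2}$, and one of the two terms is at least $1/3$. ∎

**Corollary 1.** *Fix $\rho$ and $4\le K\le\ln(1/\rho)/18$. In either model, let $E$ be the infimum of the exponents $E'$ for which enumeration is possible with list size $O_{\rho,K}(\epsilon^{-K})$ and $\mathrm{poly}(n)\epsilon^{-E'}$ samples. Then*
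$$\tfrac1{24}\,\rho^{-1/(18K)}\ln(1/\rho)\le E\le O\big(\rho^{-4/K}\ln(1/\rho)\big).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, let $v=\ln(1/\rho)/(9K)\ge2$ and $r=\lfloor e^v/3\rfloor\ge2$. Apply Theorem 4 with $n=\lceil rd/\sqrt\rho\rceil$, and let $\epsilon\to0$. Since $\ln(3r)\le v$, the first alternative would give $s\ge\epsilon^{-9K/8+o(1)}$, which is too large. So the second holds. Here $n=O_{\rho,K}(\log(1/\epsilon))$, and therefore
$$E\ge\frac{r\ln(1/\rho)}{4v}\ge\frac{e^v}{24v}\ln(1/\rho)\ge\frac{e^{v/2}}{24}\ln(1/\rho).\qquad∎$$

The time of Theorem 1 and the sample bound of Theorem 2 cannot be achieved by one algorithm. This follows from the construction of [1] with different parameters. Let $\rho\le e^{-5}$, $n=\lfloor k\rho^{-1/5}/e\rfloor$ and $\epsilon=\rho^{k/5}/2$. The dual of a Gilbert–Varshamov code is $k$-wise independent and has at most $2(en/k)^k\le1/\epsilon$ words. Its cosets give (6) with $N=2^n$. If $m\le\epsilon^{-4}/48$, it follows that
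$$s\ge2^n/3=(1/\epsilon)^{\Omega(\rho^{-1/5}/\log(1/\rho))}.$$

### 4.2 The Number of Noisy Samples

*Proof of Theorem 5.* We use the standard argument behind Fano's inequality. Let $d=\lceil4C\rceil+2$ and $n\ge\max\{d^2,1/\epsilon\}$. Choose $x$ uniformly among the strings of weight $d$. Let $D_x$ put mass $\epsilon$ on $x$ and the rest on $0^n$. There are at least $(n/d)^d\ge n^{2C+1}$ choices of $x$, while the list has size at most $n^{2C}$.

Let $N_x$ be the law of a noisy copy of $x$. A sample from $D_x$ has law $(1-\epsilon)N_0+\epsilon N_x$. Its relative entropy from $N_0$ is at most its $\chi^2$-divergence from $N_0$, which equals
$$\epsilon^2\big((1+\sigma^{-2})^d-1\big).$$

With samples from $D_x$, the list contains $x$ with probability at least $2/3$. With samples from $N_0$, it does so with probability at most $1/n$. The data processing inequality for this event gives
$$m\,\epsilon^2(1+\sigma^{-2})^d\ge\tfrac23\ln n-\ln2\ge\tfrac13\ln n\ge\tfrac16\ln(n/\epsilon).\qquad∎$$
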